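# A Near-Tight Query–Round–Memory Trade-off for Best Arm Identification with Rate-Limited Quantum Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Best arm identification (BAI) with $K$ arms and hardness $\sum_k\Delta_k^{-2}\le H$ takes about $H$ classical samples. The algorithms of Wang et al. (2025) reduce this to $\tilde O(\sqrt{KH/m})$ queries to a quantum oracle that probes $m$ arms in superposition. We determine how much time and quantum memory this saving requires. In our model there are $R$ rounds, each arm enters at most one controlled query per round, $s$ qubits survive between rounds, and classical memory is free. Let $K\ge16$, let the bound $H\ge160K\log_2K$ be known, and require success probability $2/3$. Then $\Omega(\sqrt H)$ rounds are necessary, and for $R\ge\sqrt H$ the worst-case query complexity is

$$\sqrt{\frac{KH}{m}}+\min\Big\{H,\ \frac{KH}{mRs}\Big\},$$

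up to polylogarithmic factors in the three resources. This holds when the queries within a round are simultaneous. For $H\ge K^4$ it also holds when they are adaptive. For $m=1$, we further show that meeting the instance-dependent query and round bounds together requires $\tilde\Omega(K)$ qubits.

## 1 Introduction

In best arm identification, a learner queries $K$ arms with unknown mean rewards and must name the arm with the largest mean. Write $\Delta_k$ for the gap between the best mean and that of arm $k$. The classical sample complexity is governed by the *hardness* $\sum_k\Delta_k^{-2}$ (Even-Dar, Mannor, and Mansour 2006).

Motivated by channel selection in quantum networks, Wang et al. (2025) study an oracle that acts coherently on a chosen subset of $m$ arms. For $m=1$, the *weak* oracle, their algorithm Q-Elim makes $\tilde O(\sum_k\Delta_k^{-1})$ queries. For general $m$, their algorithm Q-Part makes $\tilde O(\sum_{\mathcal S\in\mathfrak B}(\sum_{k\in\mathcal S}\Delta_k^{-2})^{1/2})$ queries, where $\mathfrak B$ is a partition of the arms into subsets of size $m$. By Cauchy–Schwarz, both bounds are $\tilde O(\sqrt{KH/m})$ when the hardness is at most $H$.

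They also note that their quantum subroutines need long runs of queries to the same arms before producing any output, unlike classical successive elimination. This matters if each channel can be used only once per time slot. Running the subroutines one after another leaves most channels idle. Running them side by side keeps a quantum register alive for each subset. Can the algorithms be improved so that they use few queries, few time slots and few qubits at once?

We show that they cannot, and we find the best compromise. Counting query registers does not settle the question, because one stored qubit can absorb the rotations of all $K$ arms in a single slot. Two further difficulties are that the output has only $\log_2K$ bits, and that an unbounded classical transcript can make the unknown means highly correlated.

Our contributions are the following. Throughout, $K\ge16$, $H\ge160K\log_2K$, and the success probability is $2/3$.

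- Given $H$, $R\ge\sqrt H$ and $s$, a knockout algorithm attains the query bounds in Table 1 with $\tilde O(R)$ rounds and $\tilde O(s)$ qubits (Section 3).
- We prove matching lower bounds for learners that choose their subsets adaptively from round to round. For $H\ge K^4$, they may also be adaptive within a round (Section 4.2).
- A weak-oracle algorithm that uses $\tilde O(\sum_k\Delta_k^{-1})$ queries and $\tilde O(1/\Delta_{\min})$ rounds on every instance needs $\tilde\Omega(K)$ qubits. So the side-by-side execution of Q-Elim is nearly optimal in memory (Section 4.3).

| Rounds × qubits | Earlier lower bound | Query complexity (this paper) |
|---|---|---|
| $Rs\ge\sqrt{KH/m}$ | $\sqrt{KH/m}$ | $\sqrt{KH/m}$ |
| $K/m\le Rs\le\sqrt{KH/m}$ | $\sqrt{KH/m}$ | $KH/(mRs)$ |
| $Rs\le K/m$ | $\sqrt{KH/m}$ | $H$, as with classical samples |

Table 1: Worst-case query complexity for $R\ge\sqrt H$ rounds of simultaneous queries, up to polylogarithmic factors. The earlier bound is Theorem 6 of Wang et al. (2025) with equal gaps.

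**Related Works** Casalé et al. (2020) and Wang et al. (2021) study BAI with $m=K$. Liu, Li, and Lui (2026) and Hu, Hu, and Zhou (2026) prove regret and fixed-confidence lower bounds for adaptive algorithms with weak oracles. These bounds do not depend on memory.

Quantum time–space trade-offs usually concern long outputs and charge for all memory (Klauck, Špalek, and de Wolf 2007), although Hao, Huang, and Liu (2026) treat short outputs. Bounded quantum memory with free classical memory has been studied for learning from copies of a state (Chen et al. 2021; Tao and Shen 2026). Our learner instead applies unitaries to its memory, so small signals can add up coherently. In classical regret minimization, Huang et al. (2026) trade batches against memory by asking what the set of heavily pulled arms reveals. We examine the same kind of set, but the size of the transcript gives us no bound on its information.

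## 2 Model

### 2.1 Preliminaries

**Best arm identification.** The arms have means $\mu_k\in[0,1]$, and the best arm $k^*$ is unique. Put $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. Let $\mathcal C(K,H)$ be the class of instances with $\sum_{k\ne k^*}\Delta_k^{-2}\le H$. A learner *solves* a class if it outputs $k^*$ with probability at least $2/3$ on each member. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log H$.

**Quantum information.** We write $\mathsf S$ for von Neumann entropy and $I(X:W|Z)$ for conditional mutual information, with natural logarithms. We use the chain rule, data processing, and the bounds $0\le I(X:W|Z)\le2\log\dim X$ (Wilde 2017). For independent $X_1,\dots,X_n$, these give

$$\sum_kI(X_k:Z)\le I(X_1\cdots X_n:Z).\tag{1}$$

### 2.2 Quantum Oracles and Learners

We use the reward unitary from the lower-bound proofs of Wang et al. (2025):

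$$U(\mu)=\begin{pmatrix}\sqrt{1-\mu}&\sqrt\mu\\ \sqrt\mu&-\sqrt{1-\mu}\end{pmatrix}.$$

It is its own inverse. Writing $\mu=\sin^2\theta$ shows that

$$\|U(\mu)-U(\mu')\|\le2|\mu-\mu'|\qquad\text{for }\mu,\mu'\in[1/4,3/4].\tag{2}$$

A query to a subset $\mathcal S$ with $1\le|\mathcal S|\le m$ applies

$$O^{(\mathcal S)}=|\bot\rangle\langle\bot|\otimes I+\sum_{k\in\mathcal S}|k\rangle\langle k|\otimes U(\mu_k)\tag{3}$$

to an index register and a reward qubit. The idle index $\bot$ permits controlled queries. The query *includes* the arms of $\mathcal S$. The *weight* of arm $k$ in the query is the probability that measuring the index register would give $k$.

**Definition 1** (Learner). Let $R,Q,s$ be positive integers. An *$(R,Q,s)$-learner* uses at most $R$ rounds and $Q$ queries on every execution, subject to the following rules.

1. It may apply arbitrary finite-dimensional quantum instruments. Their outcomes are appended to a classical transcript of unbounded size. The transcript determines all later instruments and subsets, and the output.
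2. The subsets queried within one round are pairwise disjoint.
3. It may use any number of qubits within a round, but keeps at most $s$ between rounds.

The learner is *parallel* if the queries of a round act simultaneously on distinct, possibly entangled, registers. More generally, a *sequential* learner may interleave them with instruments and choose each subset adaptively.

The quantity that we will match from both sides is

$$Q^\star=\sqrt{\frac{KH}{m}}+\min\Big\{H,\frac{KH}{mRs}\Big\}.$$

## 3 BAI with Few Qubits

The algorithm saves memory by searching blocks of more than $m$ arms. Each block needs only one small register, but each step of its search costs several queries.

### 3.1 Key Quantum Subroutines

Formula (3) defines a unitary for a block $\mathcal S$ of any size. We refer to one use of it as a *block call*.

**Lemma 1** (Performance of BlockBest). *Let $h\ge|\mathcal S|$ and $0<\delta<1/2$. There is a procedure BlockBest$(\mathcal S,h,\delta)$ that always returns an arm of $\mathcal S$, using $\sqrt h\,\mathrm{polylog}(h/\delta)$ block calls and $\mathrm{polylog}(h/\delta)$ qubits. If the arms of $\mathcal S$ form an instance with a unique best arm and hardness at most $h$, it returns that arm with probability at least $1-\delta$.*

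This query bound is due to Wang et al. (2021). Appendix A.1 gives a proof that makes the space bound explicit. It uses the nested amplification of Høyer, Mosca, and de Wolf (2003) and of Ambainis, Kokainis, and Vihrovs (2023).

**Lemma 2** (Wide calls). *A block call on $b$ arms can be made in one parallel round with $\lceil b/m\rceil$ queries, keeping no additional qubits afterwards.*

### 3.2 Algorithm Design

Algorithm 1 repeatedly splits the surviving arms into random blocks and keeps one arm per block. Only the block containing $k^*$ has to be solved correctly, and in expectation it receives only its proportional share of the hardness. The budget per block grows as arms are removed, as in sequential halving (Karnin, Koren, and Somekh 2013).

**Algorithm 1** Q-Knockout

```
Input: K, m, H, R, s
Initialize: all arms survive; N ← ⌈log₂ K⌉; b ← max{2, m, ⌈KH/(Rs)²⌉}
1: while the number n of survivors exceeds 1 do
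2:     b' ← min{b, n};  h ← 10·N·H·b'/n
3:     Order the survivors uniformly at random and cut them
       into ⌈n/b'⌉ blocks of at most b' arms
4:     Run BlockBest(block, h, 1/(10N)) on all blocks, s at a time
5:     Keep only the returned arms
Output: the last survivor
```

When $Rs<K/m$ we use a variant. It compares random pairs by classical sampling until at most $\sqrt H$ arms survive, and then treats the survivors as one block.

### 3.3 Query Complexity Upper Bound

**Theorem 1** (Upper bound). *Let $H\ge K\ge16$, $1\le m\le K$, $R\ge\sqrt H$ and $s\ge1$. There is a parallel $(\tilde O(R),\tilde O(Q^\star),\tilde O(s))$-learner that solves $\mathcal C(K,H)$.*

A majority vote reduces the error to $\delta$ and multiplies rounds and queries by $O(\log(1/\delta))$.

## 4 Lower Bounds for BAI with Few Qubits

To save queries, a learner must concentrate them on the better arms. We show that limited quantum memory prevents it from finding those arms quickly. For a threshold $T>0$, let $B$ be the random set of arms included in more than $T$ queries. We call these arms *heavy*.

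### 4.1 Key Lemmas

The first lemma bounds the growth of conditional mutual information under a small perturbation. Its error term is quadratic in the perturbation and does not depend on the dimensions of $W$ and $Z$.

**Lemma 3** (Quadratic continuity). *Let $\psi,\psi'$ be unit vectors on finite-dimensional systems $XWZE$ with $\dim X\le d$. For $0<\gamma\le1$ and $\xi>0$,*

$$I(X:W|Z)_{\psi'}\le(1+\gamma)I(X:W|Z)_\psi+\frac{4\|\psi'-\psi\|^2}{\gamma}\log\big(d(1+1/\xi)\big)+4\xi .$$

The proof compares two decompositions of one mixed state, an idea taken from Alicki and Fannes (2004) and Winter (2016).

The next lemma is the main step. It limits how much being heavy says about an arm's mean.

**Lemma 4** (Information in the heavy arms). *Suppose that $n$ of the arms are unknown and the other means are fixed. The mean of unknown arm $k$ is a function of $X_k\sim\pi_k$, where the $X_k$ are independent and take at most $d$ values each, with $d\ge2$. Suppose that $\|U(\mu_k)-U^0\|\le\sigma$ always holds for these arms, for a fixed unitary $U^0$ and some $0<\sigma\le1$. Put*

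$$\mathcal D=\sum_{k\text{ unknown}}\mathbb P[k\in B]\;\mathrm{KL}\big(\mathbb P_{X_k\mid k\in B}\,\big\|\,\pi_k\big),\qquad\Lambda=4\log\big(d(1+KR/\sigma^2)\big).$$

*Then every $(R,Q,s)$-learner satisfies*

$$\mathcal D=O(\Lambda^2)\big(\sigma\sqrt{nTRs'}+\sigma^2Q\big),$$

*where $s'=s$ for parallel learners and $s'=s+K^3\sigma^2$ for sequential learners.*

By Lemma 3, a query to arm $k$ gains little unless the quantum memory already holds information about $X_k$. If the $X_k$ stayed independent given the transcript, these amounts of information would sum to at most $s$. They need not stay independent. Whenever the sum becomes too large, we therefore place a fresh copy of the memory in an archive and condition on it. Inequality (1) shows that these copies at most double the information gained from queries. Conditioning to remove correlations is a known classical device (Raghavendra and Tan 2012); here we condition on copies of the learner's own quantum state.

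We also need a version of the hybrid argument of Bennett et al. (1997) for adaptively chosen subsets.

**Lemma 5** (Hybrid bound). *Let $\mu,\mu'$ differ only at arm $k$, with $\|U(\mu_k)-U(\mu'_k)\|\le\eta$. Let $v_k$ be the expected total weight of arm $k$ under $\mu$. For any sequential learner,*

$$\mathbb P_{\mu'}[\text{output }k]\le\mathbb P_\mu[\text{output }k]+\mathbb P_\mu[k\in B]+\eta\sqrt{T\min\{T,v_k\}}.$$

### 4.2 Query Complexity Lower Bounds

**Theorem 2** (Memory-dependent lower bound). *Let $K\ge16$, $1\le m\le K$, $H\ge160K\log_2K$ and $H^{-1/2}\le\Delta\le\sqrt{K/H}$. Suppose that an $(R,Q,s)$-learner solves the instances of $\mathcal C(K,H)$ with $\Delta_{\min}\ge\Delta$. If it is parallel, or if it is sequential and $H\ge K^4$, then*

$$Q=\tilde\Omega\Big(\min\Big\{\frac K{m\Delta},\ H,\ \frac{KH}{mRs}\Big\}\Big).$$

The hard instances have nested sets of arms. Each set is about half as large as the previous one, and its arms are closer to optimal. Few arms overall can be heavy, but a constant fraction of the innermost set must be. The fraction of heavy arms therefore jumps between two consecutive sets, and we apply Lemma 4 there.

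**Theorem 3** (Matching lower bound). *Let $K\ge16$, $1\le m\le K$ and $H\ge160K\log_2K$. Suppose that an $(R,Q,s)$-learner solves $\mathcal C(K,H)$. If it is parallel, or if it is sequential and $H\ge K^4$, then $R=\Omega(\sqrt H)$ and $Q=\tilde\Omega(Q^\star)$.*

Theorems 1 and 3 give Table 1.

### 4.3 Consequences for Q-Elim and Q-Part

For $H\ge K^4$, the bound $R=\Omega(\sqrt H)$ gives $KH/(mRs)=O(H)$. Theorem 3 then yields

$$Q\cdot R\cdot s=\tilde\Omega(KH/m).$$

Any learner that keeps the $\tilde O(\sqrt{KH/m})$ query count of Q-Elim or Q-Part must therefore have $Rs=\tilde\Omega(\sqrt{KH/m})$. Up to logarithms, it must pay for one qubit during one round for each query it makes.

For instance-dependent guarantees, the memory requirement is nearly linear in $K$.

**Corollary 1** (Nearly one qubit per arm). *Let $m=1$, $K\ge16$ and $\lambda\ge1$. Consider a sequential algorithm that keeps $s\ge1$ qubits between rounds. Suppose that on every instance of $\mathcal C(K,K^4)$, with probability at least $2/3$, it outputs $k^*$ within $\lambda\sum_{k\ne k^*}\Delta_k^{-1}$ queries and $\lambda/\Delta_{\min}$ rounds. Then $s\ge K/(\lambda^3\,\mathrm{polylog}\,K)$.*

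Q-Elim, run on all its candidate arms side by side, meets both guarantees with $\lambda=\mathrm{polylog}\,K$ and $\tilde O(K)$ qubits.

## 5 Conclusion

We determined, up to polylogarithmic factors, the worst-case trade-off among queries, rounds and quantum memory for BAI with a known hardness bound $H\ge160K\log_2K$ and one use of each arm per round. With simultaneous queries, the query advantage over classical sampling shrinks in proportion to $Rs$ below $\sqrt{KH/m}$ and disappears when $Rs\le K/m$.

We have not determined the trade-off for sequential learners when $H<K^4$, or its optimal dependence on the confidence. Our hard instances also use gaps at many scales. The round–memory trade-off under only the promise $\Delta_{\min}\ge\Delta$ remains open.

# Appendix

Appendix A proves the upper bound. Appendix B proves Lemmas 3–5, and Appendix C derives the lower bounds from them.

## A Upper Bound Proofs

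### A.1 Proof of Lemma 1

Let $\mu^*$ be the largest mean in $\mathcal S$. Set

$$j_0=\lceil\log_3(2\sqrt h)\rceil,\qquad\alpha^2=\frac1{100j_0h},\qquad\zeta=c(\delta/h)^3,$$

where $c$ is a sufficiently small constant. Note that $3^{j_0}\le6\sqrt h$.

**Filters.** Amplitude estimation uses $O(M)$ calls and $O(\log M)$ ancillas to estimate a mean within $\pi/M+\pi^2/M^2$ with probability at least $8/\pi^2$ (Brassard et al. 2002, Theorem 12). Fix a threshold $\tau$. Taking a median coherently gives a unitary $F_i$, controlled by the index, that writes a flag on fresh ancillas using $O(3^i\log(1/\zeta))$ calls. Arm $k$ passes with probability $q_{k,i}$, where

$$q_{k,i}\ge1-\zeta\ \text{ if }\mu_k\ge\tau,\qquad q_{k,i}\le\zeta\ \text{ if }\mu_k\le\tau-3^{-i}.$$

The index $\bot$ never passes.

**Searching above a threshold.** Fix $1\le j\le j_0$ and assume $\mu^*<\tau+6\cdot3^{-j}$. Let $\mathcal A_0$ prepare amplitude $\alpha$ on each arm and the remainder on $\bot$. Let $\mathcal A_i$ be $F_i\mathcal A_{i-1}$ followed by one step of amplitude amplification, whose target is that the first $i$ flags all pass.

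If $p_i$ is the target probability before that step, the step multiplies the target component by $3-4p_i$. The part of this component with index $k$ then has norm

$$\alpha\prod_{l\le i}|3-4p_l|\sqrt{q_{k,l}}.$$

For $i\le j$, an arm with $q_{k,i}>\zeta$ has gap below $7\cdot3^{-i}$. There are at most $1+49\cdot9^{-i}h$ such arms. Hence

$$p_i\le9^{i-1}\alpha^2\big(1+49\cdot9^{-i}h+h\zeta\big)\le14\alpha^2h,$$

and $\sum_{i\le j}p_i\le0.14$. If $\mu^*\ge\tau$, the target amplitude of $\mathcal A_j$ is therefore $\sin\phi\ge3^j\alpha/2$, with $\phi\in(0,\pi/2]$. The cost satisfies $c_i=3(c_{i-1}+O(3^i\log(1/\zeta)))$, so $c_j=O(j3^j\log(1/\zeta))$.

For each integer $t\ge0$ with $3^t\le4/(3^j\alpha)$, amplify $\mathcal A_j$ for $(3^t-1)/2$ steps and measure. Repeat each trial $O(\log(1/\zeta))$ times, and return an arm if all its flags pass. This search costs $\sqrt h\,\mathrm{polylog}(h/\delta)$ calls and has two properties.

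- If $\mu^*\ge\tau$, one of these $t$ has $3^t\phi\in[\pi/6,\pi/2]$. So an arm is returned with probability at least $1-\zeta$.
- Amplification multiplies the target component by at most $3^t$ in absolute value. So a trial returns an arm with $\mu_k\le\tau-3^{-j}$ with probability at most $9^{t+j}\alpha^2h\zeta\le16h\zeta$.

**Locating the threshold.** Start with $\tau_0=1/2$, and maintain $|\mu^*-\tau_j|<3^{-j}$. At step $j$, put $\epsilon=3^{-j}$ and search at the six thresholds $\tau_{j-1}+i\epsilon$ with $-3\le i\le2$. Each satisfies $\mu^*<\tau+6\epsilon$. Let $\tau_j$ be the largest threshold that returns an arm, and let $k$ be that arm. If none does, stop with an arbitrary arm.

By a union bound, with probability at least $1-\delta$ no search errs. One threshold lies in $(\mu^*-\epsilon,\mu^*]$, so

$$\mu^*\ge\mu_k>\tau_j-\epsilon>\mu^*-2\epsilon.$$

This preserves the invariant. At $j=j_0$ we have $2\epsilon\le h^{-1/2}$, so $k$ is the best arm. The only quantum registers are the index and the ancillas of at most $j_0$ filters. The resource bounds hold on every input. ∎

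### A.2 Proof of Lemma 2

Split the block into $\lceil b/m\rceil$ subsets of size at most $m$, with one query register for each. Apply the isometry that places $|k,r\rangle$ in the register of the subset containing $k$, and $|\bot,0\rangle$ in all the others. For $k=\bot$, use the first register. The simultaneous queries preserve the image of this isometry and act on it as the block call. Undoing the isometry frees the extra registers. ∎

### A.3 Proof of Theorem 1

**Correctness.** Algorithm 1 has at most $N$ stages. Suppose that $k^*$ is among the $n$ survivors. Any other survivor joins its block with probability at most $b'/n$. By Markov's inequality, this block has hardness above $h$ with probability at most $1/(10N)$. Adding the errors of BlockBest, the total failure probability is at most $1/5$.

**Resources.** Since $R\ge\sqrt H$, we have $b\le K$. One block needs $\tilde O(\sqrt{Hb'/n})=\tilde O(\sqrt H)$ calls. All the blocks of a stage together need $\tilde O(\sqrt{nH/b'})=\tilde O(\sqrt{KH/b})$ calls.

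The blocks are disjoint, so by Lemma 2 we can run $s$ at a time with $\tilde O(s)$ qubits. The number of rounds is $\tilde O(\sqrt H+\sqrt{KH/b}/s)=\tilde O(R)$. The number of queries is

$$\lceil b/m\rceil\cdot\tilde O\big(\sqrt{KH/b}\big)=\tilde O\Big(\sqrt{\frac{KH}m}+\frac{KH}{mRs}\Big).$$

This proves the theorem when $Rs\ge K/m$.

**The case $Rs<K/m$.** Here $Q^\star\ge H$. While $n>\sqrt H$, use random blocks of size at most two and put $h=20NH/n$. Sample every survivor once per round for $O(h\log N)$ rounds, and keep the empirically better arm of each block. Markov's and Hoeffding's inequalities bound the failure probability of a stage by $1/(5N)$. A stage takes $\tilde O(H)$ queries and $\tilde O(\sqrt H)$ rounds, and stores no qubits.

Finally, run BlockBest on the remaining arms with $h=H$ and error $1/10$. It makes $\tilde O(\sqrt H)$ calls, each costing at most $\sqrt H$ queries. The total failure probability is at most $3/10$. ∎

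## B Proofs of the Key Lemmas

### B.1 Proof of Lemma 3

Write $[\varphi]=|\varphi\rangle\langle\varphi|$, $\chi=\psi'-\psi$ and $u=\|\chi\|^2/\gamma$. Expanding the left side verifies

$$[\psi']+\gamma[\psi-\chi/\gamma]=(1+\gamma)[\psi]+(1+1/\gamma)[\chi].\tag{4}$$

This operator equals $t\rho$, where $t=(1+\gamma)(1+u)$ and $\rho$ is a state. The right side expresses $\rho$ as a mixture of two pure states with weights $1/(1+u)$ and $u/(1+u)$. So $\mathsf S(\rho)$ is at most the entropy of these weights. That entropy is at most their cross-entropy against $(1/(1+\xi),\xi/(1+\xi))$, which gives

$$t\,\mathsf S(\rho)\le2\big(\xi+u\log(1+1/\xi)\big).$$

Take any decomposition of $\rho$ into pure states, with classical label $F$. The chain rule gives

$$I(X:W|Z)-I(X:W|ZF)=I(X:F|Z)-I(X:F|WZ).$$

Both terms on the right lie between $0$ and $I(F:XWZE)=\mathsf S(\rho)$. So the values of $I(X:W|ZF)$ for the two decompositions in (4) differ by at most $2\mathsf S(\rho)$.

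Put $g(\varphi)=\|\varphi\|^2I(X:W|Z)_{\varphi/\|\varphi\|}$, with $g(0)=0$. We have shown that

$$g(\psi')+\gamma g(\psi-\chi/\gamma)\le(1+\gamma)g(\psi)+(1+1/\gamma)g(\chi)+2t\,\mathsf S(\rho).$$

The second term on the left is nonnegative, and $(1+1/\gamma)g(\chi)\le4u\log d$. The lemma follows. ∎

### B.2 Proof of Lemma 4

If $T<1$, the event $k\in B$ is decided before arm $k$ is first used. It is then independent of $X_k$, so $\mathcal D=0$. Assume from now on that $T\ge1$.

**Step 1. Extend the experiment.** Let $X=(X_k)_k$. Let $C$ be the transcript and $W$ the learner's current quantum registers. Add an initially empty quantum *archive* $A$, and write $Z=CA$. The joint state will always have the form

$$\sum_{x,c}p(x,c)\,|x,c\rangle\langle x,c|\otimes\alpha^A_{x,c}\otimes\omega^W_{x,c}.\tag{5}$$

We insert two operations.

- *Reveal.* At the end of the round in which unknown arm $k$ becomes heavy, append $X_k$ to $C$.
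- *Copy.* Replace every $\alpha_{x,c}$ by $\alpha_{x,c}\otimes\omega_{x,c}$. This prepares a state from the classical values $x,c$, so no cloning is involved.

The learner ignores the archive and the revealed values. Thus neither operation changes the joint law of $X$ and $B$.

For an unknown arm, write $U(\mu_k)=U^0D_k$, so that $\|D_k-I\|\le\sigma$. A *kick* on arm $k$ applies $D_k$ to the reward qubit when the index is $k$. Each query consists of kicks on its unknown, unrevealed arms, followed by a unitary determined by $C$. We count this last unitary as an instrument. On transcripts that do not call for it, a kick acts as the identity.

**Step 2. Track four quantities.** Define

$$\Phi=I(X:ZW),\qquad J=\sum_kI(X_k:Z),\qquad y=I(X:W|Z),\qquad f_k=I(X_k:W|Z).$$

Initially $\Phi=J=0$, and (1) gives $J\le\Phi$ at all times. No operation decreases any $I(X_k:Z)$, since $Z$ only grows. At the start of each round, $y\le\mathsf S(W)\le s$, because (5) implies $\mathsf S(W|XZ)\ge0$. The operations have the following effects.

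*(a) Instruments.* Data processing and the chain rule show that $\Phi$, $y$ and each $f_k$ do not increase.

*(b) Reveals.* Treat the arms one at a time. Let $\mathcal E$ be the event, determined by $C$, that $k$ is revealed now. The appended symbol $Y$ is $X_k$ on $\mathcal E$ and blank otherwise. Then $I(X_k:Z)$ grows by exactly $\mathsf S(Y|Z)$, and $\Phi$ grows by $\mathsf S(Y|ZW)\le\mathsf S(Y|Z)$. Since $Y$ is a function of $X$ and $C$, the chain rule shows that $y$ does not increase.

*(c) Copies.* Call the new register $W'$. Then $J$ grows by $\sum_kf_k$. The increase of $\Phi$ is

$$I(X:W'|ZW)\le I(X:W'|Z)+I(W:W'|XZ)=y.$$

By symmetry between $W$ and $W'$, the new value of $y$ is at most the old one.

*(d) Kicks on arm $k$.* For each value of $X_k$, the kick is a unitary on $CW$. It preserves $\mathsf S(ZW|X)$, $\mathsf S(ZW|X_k)$ and the marginal on $XZ$. So $J$ is unchanged, while $\Phi$, $y$ and $f_k$ all change by the same amount, namely the change in $\mathsf S(ZW)$.

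We make copies only while $\sum_kf_k>2\max\{y,1\}$. To *balance* means to copy until this inequality fails. Balancing terminates, because each copy raises $J$ by more than $2$ and $J\le n\log d$. These decisions depend on the joint state (5), not on its random outcomes.

**Step 3. Reduce to the gain from kicks.** For each arm, take the positive part of the total change in $\Phi$ caused by its kicks in round $r$. Let $G_r$ be the sum over arms, and put $G=\sum_rG_r$.

Let $P$ be the total increase of $\Phi$ from copies. Let $e_k$ be the sum of the quantities $\mathsf S(Y|Z)$ in (b) for arm $k$, and put $e=\sum_ke_k$. Each copy raises $J$ at least twice as much as it raises $\Phi$. At the end, therefore,

$$2P+e\le J\le\Phi\le G+P+e.$$

Hence $P\le G$ and $J-e\le2G$.

The events $\mathcal E_r$ that arm $k$ is revealed in round $r$ partition $\{k\in B\}$. By data processing and concavity of entropy,

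$$e_k\le\sum_r\mathbb P[\mathcal E_r]\,\mathsf S(X_k\mid\mathcal E_r)\le\mathbb P[k\in B]\,\mathsf S(X_k\mid k\in B).$$

On $\{k\in B\}$ the final transcript determines $X_k$, so

$$I(X_k:Z)\ge\mathbb E\,\mathrm{KL}(\mathbb P_{X_k|C}\|\pi_k)\ge\mathbb E\Big[\mathbf 1_{k\in B}\log\frac1{\pi_k(X_k)}\Big].$$

Subtracting and summing over $k$ gives

$$\mathcal D\le J-e\le2G.\tag{6}$$

**Step 4. Bound the gain in one round.** Let $w_k$ be the expected weight of arm $k$ in round $r$, counted only when it is unrevealed. Let $V_r$ be the sum of $w_k$ over the unknown arms. We claim that for every $0<\beta\le1$,

$$G_r\le8\Lambda^2\Big(\beta s'+\frac{\sigma^2V_r}\beta+\frac{\sigma^2}R\Big).\tag{7}$$

We apply Lemma 3 to $X_k,W,Z$ with $\xi=\sigma^2/(KR)$. The system $E$ holds the other coordinates of $X$ and a purification. Note that $\Lambda\ge\max\{4,1+\log K\}$.

*Parallel learners.* The $n$ kicks of the round commute and preserve all weights, so we may perform them in any order. When $i$ kicks remain, balance, and then perform a remaining kick with the smallest $f_k$. Step 2 gives $y\le s+G_r$ throughout the round, so this kick has $f_k\le2(s+G_r)/i$.

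The kick moves a purification by at most $\sigma\sqrt{w_k}$. By (d) and Lemma 3, it raises $\Phi$ by at most $\gamma f_k+\Lambda\sigma^2w_k/\gamma+4\xi$. Since $\sum_{i\le n}1/i\le\Lambda$,

$$G_r\le2\gamma\Lambda(s+G_r)+\frac{\Lambda\sigma^2V_r}\gamma+\frac{4\sigma^2}R.$$

Taking $\gamma=\beta/(4\Lambda)$ and rearranging proves (7).

*Sequential learners.* Balance once, at the start of the round. The resulting values $f_k^0$ satisfy $\sum_kf_k^0\le2s$. The round has at most $K$ query slots. Within a slot, perform the kicks in a fixed order.

Fix $k$. On each transcript it is kicked at most once in the round. Freeze the experiment just before that kick, recording the slot in $C$. If there is no such kick, freeze it at the end of the round, before any reveals. Let $\hat f_k$ be $I(X_k:W|Z)$ in this frozen state.

This conditional mutual information is an average over the values of $C$. A kick changes only the terms of the transcripts on which it occurs. By (d), the total change in $\Phi$ due to arm $k$ therefore equals the change in $I(X_k:W|Z)$ when the kick is applied to the frozen state. Lemma 3 bounds it by

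$$\beta\hat f_k+\Lambda\sigma^2w_k/\beta+4\xi.$$

Now compare the frozen experiment with the one that omits all kicks of this round. The latter consists of instruments only, so by (a) its conditional mutual information is at most $f_k^0$. Dilate the instruments to the same isometries in both experiments. The kicks of one slot form a block-diagonal unitary within $\sigma$ of the identity, so the two purifications are within $K\sigma$. Lemma 3 with $\gamma=1$ gives

$$\hat f_k\le2f_k^0+\Lambda K^2\sigma^2+4\xi.$$

Thus $\sum_k\hat f_k\le4s+2\Lambda K^3\sigma^2\le2\Lambda s'$, and (7) follows.

**Step 5. Sum over rounds.** The weights in a query sum to at most one. Each unknown arm is included at most $T+1\le2T$ times while unrevealed. Hence $\sum_rV_r\le V:=\min\{Q,2nT\}$.

Sum (7) with $\beta=\min\{1,\sigma\sqrt{V/(Rs')}\}$ to obtain

$$G=O(\Lambda^2)\big(\sigma\sqrt{VRs'}+\sigma^2V+\sigma^2\big).$$

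Since $Q\ge1$, inequality (6) completes the proof. ∎

### B.3 Proof of Lemma 5

Abort the learner just before the query that would make $k$ heavy. For $0\le i\le\lfloor T\rfloor$, let hybrid $i$ use $U(\mu_k)$ for the first $i$ inclusions of arm $k$ and $U(\mu'_k)$ afterwards.

Hybrids $i-1$ and $i$ both agree with the run on $\mu$ until the $i$th inclusion. Freeze that run just before this inclusion, or at its end if there is none, and purify. Let $z_i$ be the expected weight of $k$ in that query, counting zero when the query does not occur. The two versions of the query produce vectors at distance at most $\eta\sqrt{z_i}$. All later operations agree, so the outcome distributions are within this total variation distance.

By Cauchy–Schwarz, $\sum_i\sqrt{z_i}\le\sqrt{T\min\{T,v_k\}}$. Apply the resulting bound to the event that the learner outputs $k$ or aborts. ∎

## C Lower Bound Proofs

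Throughout this appendix, $T=10mQ/K$. There are at most $mQ$ inclusions, so $|B|\le K/10$ on every execution. This also holds on mean vectors with ties, which we use only for comparison.

### C.1 Proof of Theorem 2

We may assume $R\le KH$, since otherwise the claim follows from $Q\ge1$.

**Step 1. Construct the instances.** Put

$$\kappa^2=\frac{10\log_2K}H,\qquad n_j=K2^{-j}.$$

Let $L\ge0$ be the largest integer with $n_L\ge16$ and $\kappa\sqrt{n_L}\ge\Delta$. The value $0$ qualifies by hypothesis. We have $L+1\le\log_2K$. By maximality, either $n_L<32$ or $\kappa\sqrt{n_L}<\sqrt2\Delta$. Since $\Delta\ge H^{-1/2}$, both cases give

$$\kappa\sqrt{n_L}=O\big(\Delta\sqrt{\log K}\big).\tag{8}$$

Under the reference law $\mathbb P$, the arms have independent levels $X_k\in\{0,\dots,L\}$ with $\mathbb P[X_k\ge j]=2^{-j}$ for $0\le j\le L$. Their means are

$$\mu_k=\tfrac12-\kappa\sqrt{n_{X_k}}.$$

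The assumption on $H$ places these in $[1/4,1/2]$.

Let $\mathbb P_k$ be the same law with $\mu_k$ replaced by $1/2$. Under $\mathbb P_k$, arm $k$ is best and all gaps are at least $\Delta$. The expected hardness is at most

$$\sum_{j=0}^L\frac{K2^{-j}}{\kappa^2n_j}=\frac{L+1}{\kappa^2}\le\frac H{10}.$$

By Markov's inequality, $\mathbb P_k[\text{output }k]\ge0.9\cdot\frac23=0.6$.

**Step 2. Find a jump in the fraction of heavy arms.** Define

$$a_j=\frac1K\sum_k\mathbb P[k\in B\mid X_k\ge j]=\frac{\mathbb E\,|\{k\in B:X_k\ge j\}|}{n_j}.$$

Then $a_0\le0.1$. Also,

$$\frac1K\sum_k\mathbb P[\text{output }k\mid X_k=L]\le\frac1{n_L}\le\frac1{16}.$$

Compare $\mathbb P_k$ with $\mathbb P[\,\cdot\mid X_k=L]$ using Lemma 5 and (2), for each fixed value of the other levels. Averaging over those levels and over $k$ gives

$$0.6\le\tfrac1{16}+a_L+2T\kappa\sqrt{n_L}.$$

If the last term is at least $0.1$, then (8) gives $Q=\tilde\Omega(K/(m\Delta))$, and we are done. Otherwise $a_L>0.4$. Then $L\ge1$, and some $j<L$ satisfies

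$$a_{j+1}-a_j\ge0.3/L.\tag{9}$$

**Step 3. Apply the information bound at that level.** Condition on $\mathcal F=(\min\{X_k,j\})_k$, and call the arms with $X_k\ge j$ unknown. Their number $n$ has expectation $n_j$. Given $\mathcal F$, the other means are fixed and the unknown levels are independent. Each unknown level exceeds $j$ with probability $1/2$.

Let $\varepsilon_k=1$ if $X_k>j$ and $\varepsilon_k=-1$ otherwise. Let $\mathcal D$ be the quantity of Lemma 4 under the conditional law. Pinsker's inequality and Cauchy–Schwarz give

$$\sum_{k\text{ unknown}}\mathbb E[\mathbf 1_{k\in B}\,\varepsilon_k\mid\mathcal F]\le\sqrt{2n\mathcal D}.$$

The expectation of the left side is $n_j(a_{j+1}-a_j)$. That of the right side is at most $\sqrt{2n_j\,\mathbb E\mathcal D}$. By (9),

$$\mathbb E\mathcal D\ge0.045\,n_j/L^2.\tag{10}$$

By (2), Lemma 4 applies with $U^0=U(1/2)$, $\sigma=2\kappa\sqrt{n_j}\le1/2$ and $d=L+1$. Here $\Lambda=O(\log H)$. In the sequential case, $H\ge K^4$ gives $K^3\sigma^2\le40\log_2K$. So $s'=\tilde O(s)$ in both cases. Using $\mathbb E\sqrt n\le\sqrt{n_j}$, we obtain

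$$\mathbb E\mathcal D=\tilde O\big(n_j\kappa\sqrt{TRs}+n_j\kappa^2Q\big).$$

Comparing with (10), the factor $n_j$ cancels and leaves

$$\sqrt{\frac{mQRs}{KH}}+\frac QH=\tilde\Omega(1).$$

Thus $Q=\tilde\Omega(KH/(mRs))$ or $Q=\tilde\Omega(H)$. ∎

### C.2 Proof of Theorem 3

**Rounds.** Give arm 1 mean $1/2$, arm 2 mean $1/2\pm\sqrt{2/H}$, and all other arms mean $0$. Both instances have hardness at most $H/2+4K\le H$. Apply Lemma 5 to arm 2 with threshold $R$ in place of $T$, so that no arm is heavy. This gives $2/3\le1/3+4R\sqrt{2/H}$, and hence $R=\Omega(\sqrt H)$.

**The first term of $Q^\star$.** Compare the vector whose means all equal $1/2$ with the instance that raises arm $k$ by $\sqrt{K/H}$. The latter belongs to $\mathcal C(K,H)$. Average Lemma 5 over $k$, using $\sum_kv_k\le Q$ and Cauchy–Schwarz:

$$\frac23\le\frac1K+\frac1{10}+2\sqrt{\frac KH}\sqrt{\frac{TQ}K}.$$

Substituting $T=10mQ/K$ gives $Q=\Omega(\sqrt{KH/m})$.

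**The second term of $Q^\star$.** Apply Theorem 2 with $\Delta=H^{-1/2}$. Since $R=\Omega(\sqrt H)$, we have $K/(m\Delta)=\Omega(KH/(mRs))$. Therefore $Q=\tilde\Omega(\min\{H,KH/(mRs)\})$. ∎

### C.3 Proof of Corollary 1

Put $H=K^4$. Let $\Gamma=\mathrm{polylog}\,K\ge1$ be such that Theorem 2, with $m=1$, reads

$$\Gamma Q\ge\min\{K/\Delta,\ H,\ KH/(Rs)\}.$$

If $2\lambda\Gamma>\sqrt K$, the claim follows from $s\ge1$. Otherwise $\Delta=\sqrt{K/H}/(2\lambda\Gamma)$ lies in the range allowed by Theorem 2.

Stop the algorithm before it exceeds $Q=\lfloor\lambda\sqrt{KH}\rfloor$ queries or $R=\lfloor\lambda/\Delta\rfloor$ rounds. By Cauchy–Schwarz, the resulting learner still solves the instances of $\mathcal C(K,H)$ with $\Delta_{\min}\ge\Delta$. We have

$$\Gamma Q<2\lambda\Gamma\sqrt{KH}=K/\Delta\le K\sqrt H\le H.$$

So the minimum must be its third term, and

$$s\ge\frac{KH}{\Gamma QR}\ge\frac K{2\lambda^3\Gamma^2}.\qquad∎$$
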